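# One Schedule for All Coordinates: Near-Minimax Sampling of Chebyshev and Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many output samples keep the worst-case state reconstruction error within a factor $1+\varepsilon$ of its continuous-history value in every choice of state coordinates. The system is linear, exactly known and observable, with $n$ states and one output corrupted by bounded noise. For $0<\varepsilon\le1$, we prove that $O(n/\sqrt\varepsilon)$ samples suffice whenever the outputs form a weak Chebyshev space. For every time-invariant system whose eigenvalues have imaginary parts in $[-\omega,\omega]$, $O((n+\omega T)/\sqrt\varepsilon)$ samples suffice on a window of length $T$. The constants are absolute, so damping rates and eigenvalue gaps play no role. For $n\ge3$ and $\varepsilon\le1/100$ both orders are sharp, the second provided that $\omega T\le e^{n/300}$. In the same range of $n$ and $\varepsilon$, the worst-case count for real spectra in one prescribed coordinate system has order $\min\{n^2,n/\sqrt\varepsilon\}$. The main step is a discretization theorem for the uniform norm on an arbitrary Chebyshev space.

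## 1 Introduction

An estimator that retains finitely many past outputs may lose part of the accuracy offered by the full record. Under bounded noise, the loss depends on when the outputs are read and on how the state error is measured. A schedule designed for one set of state variables can be poor for another.

Baranowski [1] studied schedules with no loss in prescribed coordinates. For an observable scalar-output system with $n$ states, $n^2$ samples always attain the continuous-history minimax error in the $\ell_\infty$ norm, and time-varying systems can need that many. Under strict total positivity, $n$ samples suffice; related extremal results are due to Micchelli [2]. Total positivity concerns the state basis. Its basis-free counterpart, the Chebyshev property of the output space, does not suffice for $n$-sample attainment, as a four-state example in [1] shows.

This raises the question of what the Chebyshev property does guarantee. Can one short schedule be nearly optimal in all coordinates at once? What replaces this property when a time-invariant plant oscillates?

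These questions amount to discretizing the uniform norm on the output space; see [3] for a survey. A general $n$-dimensional space can require exponentially many points for a bounded loss [4], while $2n$ points guarantee a factor $O(\sqrt n)$ [5]. For polynomials on an interval, $O(n/\sqrt\varepsilon)$ points give a factor $1+\varepsilon$ [6]. Linear-size sets are also known for polynomials on uniformly perfect subsets of the line [7]. The closest result is due to Kroó [8], who treats real exponential sums with an additional logarithmic factor depending on the size and separation of the exponents. These results for particular spaces rest on derivative or growth estimates, which a general Chebyshev space does not supply.

Let $m^{\rm all}_\varepsilon$ be the least size of a schedule that loses at most a factor $1+\varepsilon$ in every coordinate system. For $0<\varepsilon\le1$ and an absolute constant $K$, we prove
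$$
m^{\rm all}_\varepsilon\le \frac{Kn}{\sqrt\varepsilon}\quad\text{(weak Chebyshev outputs)},\qquad
m^{\rm all}_\varepsilon\le \frac{K(n+\omega T/\pi)}{\sqrt\varepsilon}\quad\text{(time-invariant systems)},
$$
where $\omega$ bounds the imaginary parts of the eigenvalues. In particular, the logarithmic factor for real exponential sums can be removed, with no assumption on the exponents. We give matching lower bounds in the ranges stated in the abstract. The upper bounds use a theorem of Saldanha, Shapiro and Shapiro on zeros of Wronskians [9]. The second also uses Kemperman's theorem on Hurwitz matrices [10].

Section 2 defines the sample counts. Section 3 treats Chebyshev systems and Section 4 time-invariant systems. Section 5 discusses limitations. The appendices contain the discretization argument and the lower bounds.

## 2 Problem formulation

### 2.1 System and measurements

We use the setting of [1]. Let
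$$
\dot x=A(t)x+B(t)u,\qquad y=C(t)x+v,\qquad |v|\le\delta,
$$
with $x\in\mathbb R^n$, scalar output, known input and known continuous matrices. Fix the current time $t$ and a horizon $T>0$. Once the forced response is subtracted, the measurement at delay $\tau\in[0,T]$ is
$$
z(\tau)=h(\tau)x(t)+v(t-\tau),\qquad h(\tau)=C(t-\tau)\Phi(t-\tau,t),
$$
where $\Phi$ is the transition matrix. The *output space* is $V=\{h(\cdot)x:x\in\mathbb R^n\}$. We assume observability, that is, $\dim V=n$. Write $\|f\|_S=\sup_{\tau\in S}|f(\tau)|$ and $\|f\|=\|f\|_{[0,T]}$.

### 2.2 Worst-case error and the choice of coordinates

For invertible $W$, the minimax $\ell_\infty$ error in the coordinates $Wx$, using the delays in $S$, is $\delta\gamma_W(S)$ [1, Proposition 1], where
$$
\gamma_W(S)=\sup\{\|Wx\|_\infty:\|hx\|_S\le1\}.
$$
The continuous-history value is $\gamma_W^{\rm cont}=\gamma_W([0,T])$. The *norming constant* of $S$ is
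$$
\Lambda(S)=\sup_{0\ne f\in V}\|f\|/\|f\|_S .
$$

**Proposition 1 (Loss over all coordinates).** For every finite $S\subset[0,T]$,
$$\sup_W\ \gamma_W(S)/\gamma_W^{\rm cont}=\Lambda(S).$$

*Proof.* The inequality $\|hx\|\le\Lambda(S)\|hx\|_S$ bounds each ratio by $\Lambda(S)$. Conversely, take $0\ne f\in V$ and $\tau_0$ with $|f(\tau_0)|=\|f\|$. Let $h(\tau_0)$ be the first row of $W$, and scale the other rows so that $\gamma_W^{\rm cont}\le1$. Then $\gamma_W(S)\ge\|f\|/\|f\|_S$. ∎

The constant $\Lambda(S)$ also controls other error criteria. When it is finite, duality gives
$$h(\tau)=\sum_{s\in S}a_s(\tau)h(s),\qquad \sum_s|a_s(\tau)|\le\Lambda(S).$$
Thus $\sum_sa_s(\tau)z(s)$ is a complete output history with noise at most $\Lambda(S)\delta$. Any continuous-history estimator can be applied to it.

### 2.3 Number of measurements

Define
$$
m_\varepsilon=\min\{|S|:\gamma_I(S)\le(1+\varepsilon)\gamma_I^{\rm cont}\},\qquad
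m_\varepsilon^{\rm all}=\min\{|S|:\Lambda(S)\le1+\varepsilon\}.
$$
The first count refers to the given coordinates, and $m_0$ is the saturation number of [1]. The second requires one schedule for all coordinates. By Proposition 1 and [1, Theorem 1],
$$
m_\varepsilon\le\min\{n^2,m_\varepsilon^{\rm all}\}.\tag{1}
$$

## 3 The linear sample bound for Chebyshev systems

The space $V$ is *weak Chebyshev* if it has a basis with $\det(f_j(\tau_i))\ge0$ whenever $\tau_1<\dots<\tau_n$. This property does not depend on the state coordinates. It includes all Chebyshev (Haar) spaces.

**Theorem 1 (Chebyshev systems).** There is an absolute constant $K$ such that, for every $n$-dimensional weak Chebyshev space $V\subset C[0,T]$ and every $0<\varepsilon\le1$,
$$
\boxed{m_\varepsilon^{\rm all}\le Kn/\sqrt\varepsilon .}
$$
Conversely, let $n\ge3$ and $0<\varepsilon\le1/100$. The chain of $n$ integrators, whose outputs are the polynomials of degree less than $n$, has $m^{\rm all}_\varepsilon\ge n/(1440\sqrt\varepsilon)$. In suitable coordinates it also has
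$$
\boxed{m_\varepsilon\ge\tfrac1{1440}\min\{n^2,\ n/\sqrt\varepsilon\}.}
$$

The upper bound follows from a statement about matrices. A matrix is *totally nonnegative* if all its minors are nonnegative.

**Proposition 2 (Row selection).** Let $H$ be an $N\times n$ matrix with $N\ge n$. Suppose that $H$ is totally nonnegative, or that it has rank $n$ and nonnegative maximal minors. For $0<\varepsilon\le1$ there is a submatrix $H_S$ of at most $Kn/\sqrt\varepsilon$ rows such that
$$
\|Hx\|_\infty\le(1+\varepsilon)\|H_Sx\|_\infty\qquad(x\in\mathbb R^n).
$$

The proof, in Appendix A, has three steps. First, a closed path of equioscillating functions maps the rows to the unit sphere of $\ell_1$, without decreasing the norm on any plane spanned by two consecutive rows. Second, counting sign changes of random functions and their Wronskians shows that the resulting polygon has length and total turning $O(n)$. Third, a typical vertex then has edge length and turning $O(n/N)$, so it can be deleted at relative cost $O(n^2/N^2)$.

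*Proof of Theorem 1.* Apply Proposition 2 to the collocation matrices on increasing finite grids with dense union. These matrices eventually have rank $n$. List each selected set as a point of $[0,T]^m$, with $m=\lfloor Kn/\sqrt\varepsilon\rfloor$ and repetitions allowed. Along a convergent subsequence, the inequality passes to the limit for every $f\in V$ by continuity. The lower bounds are proved in Appendix B.1. ∎

## 4 Time-invariant systems

### 4.1 A bound in terms of dimension and bandwidth

For constant matrices, $h(\tau)=Ce^{-A\tau}$. With oscillatory modes, $V$ need not be Chebyshev. Splitting the window into intervals shorter than $\pi/\omega$ leads to a count of order $n(1+\omega T)/\sqrt\varepsilon$. The next theorem replaces the product by a sum.

**Theorem 2 (Time-invariant systems).** Let $(A,C)$ be observable, with $|\operatorname{Im}\lambda|\le\omega$ for all eigenvalues $\lambda$ of $A$. For $0<\varepsilon\le1$,
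$$
\boxed{m_\varepsilon^{\rm all}\le K\,\frac{n+\lfloor\omega T/\pi\rfloor}{\sqrt\varepsilon}.}
$$
The schedule can be chosen to depend only on $T$, $\varepsilon$ and the characteristic polynomial of $A$.

We use the following theorem of Kemperman [10]. If a real polynomial $\sum_{l=0}^na_lw^{n-l}$ with $a_0>0$ has all its zeros in $\operatorname{Re}w\le0$, then the infinite matrix $(a_{2j-i})$ is totally nonnegative. Here $a_l=0$ for $l\notin\{0,\dots,n\}$. The use of such matrices in subdivision goes back to Goodman and Micchelli [11], and the masks below are those of exponential-spline subdivision [12].

**Lemma 1.** Put $L=\lfloor\omega T/\pi\rfloor+1$ and $\Delta_k=T/(2^kL)$. For every $k\ge1$, the vectors $(f(i\Delta_k))_{0\le i<2^kL}$, $f\in V$, lie in the column space of a totally nonnegative matrix with $n+L-1$ columns.

*Proof.* For $k\ge0$, let $O_k$ have rows $Ce^{-Ai\Delta_k}$, $-n<i<2^kL$. Put $E=e^{-A\Delta_{k+1}}$. Since $\omega\Delta_{k+1}<\pi/2$, its eigenvalues $\zeta_1,\dots,\zeta_n$ have positive real parts. Define the real polynomial
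$$a(z)=\prod_{l=1}^n(1+\zeta_lz)=\sum_la_lz^l .$$
Kemperman's theorem applies to $\prod_l(w+\zeta_l)$. Reversing the order of both rows and columns shows that
$$
M_k=(a_{i-2j}),\qquad -n<i<2^{k+1}L,\quad -n<j<2^kL,
$$
is totally nonnegative. For each of these $i$, the range of $j$ contains every integer with $0\le i-2j\le n$. Hence
$$
\sum_ja_{i-2j}CE^{2j}=\tfrac12CE^i\big[a(E^{-1})+(-1)^ia(-E^{-1})\big].
$$
The Cayley–Hamilton theorem gives $a(-E^{-1})=0$. The matrix $a(E^{-1})$ is invertible, because no sum $\zeta_l+\zeta_{l'}$ vanishes. Therefore $M_kO_k$ and $O_{k+1}$ have the same column space.

By induction, the columns of $O_k$ lie in the column space of $M_{k-1}\cdots M_0$. This product is totally nonnegative and has $n+L-1$ columns. Keep its rows with $i\ge0$. ∎

*Proof of Theorem 2.* Apply Proposition 2 to the matrices of Lemma 1, and let $k\to\infty$ as in the proof of Theorem 1. The space $V$, and hence the choice of schedule, is determined by $T$ and the characteristic polynomial. ∎

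### 4.2 Sharpness

**Theorem 3 (Both terms are necessary).** There is an absolute $c>0$ with the following property. If $n\ge3$, $0<\varepsilon\le1/100$ and $0\le\omega T\le e^{n/300}$, then some observable $n$-state system with spectrum in $i[-\omega,\omega]$ has
$$m_\varepsilon^{\rm all}\ge c\,(n+\omega T)/\sqrt\varepsilon .$$

The proof is in Appendix B.2. Some restriction on $\omega T$ is unavoidable, since a net argument bounds $m^{\rm all}_\varepsilon$ in terms of $n$ and $\varepsilon$ alone.

### 4.3 Measurement requirements

Table 1 combines Theorems 1–3 with (1).

*Table 1. Worst-case orders for $n\ge3$ and $0<\varepsilon\le1/100$.*

| Class | Given coordinates | All coordinates |
|---|---|---|
| Weak Chebyshev output space | $\min\{n^2,n/\sqrt\varepsilon\}$ | $n/\sqrt\varepsilon$ |
| Time-invariant, real spectrum | $\min\{n^2,n/\sqrt\varepsilon\}$ | $n/\sqrt\varepsilon$ |
| Time-invariant, $\omega T\le e^{n/300}$ | at most $\min\{n^2,(n+\omega T)/\sqrt\varepsilon\}$ | $(n+\omega T)/\sqrt\varepsilon$ |

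An RC network $\dot x=-D^{-1}Gx$, with $D$ positive diagonal and $G$ symmetric, has real spectrum. One schedule of $O(n/\sqrt\varepsilon)$ delays therefore serves every observable sensor location and every weighting of the state error. This holds for any topology and any spread of time constants. It covers interior sensing, for which [1] shows that $n$ samples can fail to be optimal.

## 5 Discussion and conclusions

Total positivity of the state basis gives exact optimality with $n$ samples. The Chebyshev property of the output space gives optimality up to $1+\varepsilon$ with $O(n/\sqrt\varepsilon)$ samples, in every basis. For time-invariant systems, each half-period of the fastest oscillation adds one dimension to the bound. Real parts of eigenvalues affect where the samples lie but do not enter the bound on their number.

The results assume exact models and no process noise, and they count the samples used in one reconstruction. We have not optimized $K$, and the proof does not give a value suitable for design. The best constant remains open. So does the sharp order in prescribed coordinates when $\omega T$ is much larger than $n$.

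## Appendix A. Proof of the row-selection bound

### A.1 Reductions and alternation

Call $H$ a *Haar matrix* if all its maximal minors are positive. Both classes in Proposition 2 consist of limits of Haar matrices:

- For totally nonnegative matrices, this is Whitney's theorem that matrices with all minors positive are dense among them [13, Chapter 2].
- In the other case, multiply $H$ on the left by $(q^{(i-j)^2})$, whose minors are positive for $0<q<1$. Apply the Cauchy–Binet formula and let $q\downarrow0$.

There are finitely many row sets, so it suffices to treat Haar matrices. The case $n=1$ is trivial; assume $n\ge2$.

In this appendix, $V$ is the column space with the maximum norm $\|\cdot\|$, and $\mathcal B$ is its unit ball. The rows are the functionals $h_i(f)=f(i)$, and $\|\varphi\|_*=\max_{f\in\mathcal B}\varphi(f)$.

Extend the indices to $\mathbb Z$ by $h_{i+N}=(-1)^{n-1}h_i$. Any $N$ consecutive rows again form a Haar matrix. For $i_0<\dots<i_n<i_0+N$, Cramer's rule gives
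$$
\sum_{k=0}^n(-1)^k\alpha_kh_{i_k}=0\qquad\text{with all }\alpha_k>0.\tag{2}
$$
Thus no nonzero $f\in V$ alternates weakly in sign at $n+1$ such indices.

A row is *redundant* if it lies in the absolute convex hull of the other $N-1$ rows. Deleting it changes no norm.

### A.2 An $\ell_1$ model of the rows

Comparison with equioscillating functions is classical [14]. We use a whole path of them to define a seminorm.

**Lemma 2.** Let $H$ be a Haar matrix with $N>n$ and no redundant row. There is a linear map $\Psi:V^*\to\ell_1^D$, for some $D$, such that for every $i$,
$$
\|\Psi h_i\|_1=1,\qquad \|\Psi\varphi\|_1\ge\|\varphi\|_*\quad\text{for }\varphi\in\operatorname{span}(h_i,h_{i+1}).
$$

*Proof.* Put $r=n-1$. An *alternant* is a pair $(P,c)$, where $P\in\mathcal B$ and $(c_a)_{a\in\mathbb Z}$ is a strictly increasing sequence of integers, called contacts, with
$$c_{a+r}=c_a+N,\qquad P(c_a)=(-1)^a .$$

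*Existence.* Let $\varphi=\sum_{k=1}^n(-1)^{k-1}\eta^kh_k$ with small $\eta>0$. Expand it as $\sum_k\lambda_kh_{i_k}$ in any basis with $1\le i_1<\dots<i_n\le N$. We claim that $(-1)^{k-1}\lambda_k>0$.

Let $p\ge0$ be maximal with $i_k=k$ for all $k\le p$. For $k\le p$, the leading contribution to $\lambda_k$ is $(-1)^{k-1}\eta^k$. For $k>p$, it comes from $(-1)^p\eta^{p+1}h_{p+1}$ and has sign $(-1)^{k-1}$ by (2). This proves the claim.

Linear-programming duality gives $P\in\mathcal B$ and one such basis with $\varphi(P)=\sum_k|\lambda_k|$. Hence $P(i_k)=(-1)^{k-1}$. The first $r$ of these indices generate an alternant.

*One step.* Given $(P,c)$, there is $U\in V$ that vanishes at all contacts and has sign $(-1)^a$ strictly between $c_a$ and $c_{a+1}$. Indeed, take $U(i)=\pm\det(h_{c_0},\dots,h_{c_{r-1}},h_i)$. Let $s\ge0$ be maximal with $P'=P+sU\in\mathcal B$. Then $P'(j)=(-1)^a$ for some $a$ and some $c_a<j<c_{a+1}$.

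The values of $P'$ at the $n$ indices $j,c_{a+1},\dots,c_{a+r}$ are alternately $\pm1$. If $j>c_a+1$, expand $h_{c_a+1}$ in these rows. By (2), the coefficients alternate, so their absolute sum is $|P'(c_a+1)|\le1$. This would make the row redundant. Hence $j=c_a+1$. Increasing every $c_{a+lr}$, $l\in\mathbb Z$, by one gives a new alternant $(P',c')$.

*A closed path.* Repeat this step. Each step increases $c_0+\dots+c_{r-1}$, and each $P'$ is determined by $n$ values $\pm1$. There are thus finitely many possibilities for $P'$, and finitely many for $c'$ up to translation by multiples of $2N$. Some segment of the process therefore leads from $(P,c)$ to $(P,c+2kN)$ with $k\ge1$.

All functions in $V$ are $2N$-periodic, so we may repeat this segment indefinitely. It traces a closed polygonal path $P_0,\dots,P_D=P_0$ in $\mathcal B$.

Fix $i$. In one period, exactly $J=2kr$ contacts pass from $i$ to $i+1$, in decreasing order of their labels. At the end of the step in which $c_a$ passes, $P(i)=P(i+1)=(-1)^a$. These moments divide the closed path into $J$ portions. Between the passages of $c_a$ and $c_{a-1}$, each step has $c_{a-1}\le i<c_a$. So $P(i)$ moves monotonically from $(-1)^a$ to $(-1)^{a-1}$. Its total variation over a period is exactly $2J$.

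*Planar projections.* Let $\Pi$ be the image of $\mathcal B$ under $f\mapsto(f(i),f(i+1))$. It is a centrally symmetric polygon with interior. We claim that the path projects into $\partial\Pi$.

Otherwise some alternant $(P,c)$ on the path agrees at $i$ and $i+1$ with an $f$ of norm less than one. The difference $P-f$ has strict sign $(-1)^a$ at each $c_a$ and vanishes at $i,i+1$. Thus $c_a<i<i+1<c_{a+1}$ for some $a$. Then $P-f$ alternates weakly at the $n+1$ indices $c_a,i,i+1,c_{a+1},\dots,c_{a+r-1}$, contradicting (2).

Each portion therefore joins $(1,1)$ and $(-1,-1)$ within $\partial\Pi$, and so covers one of the two boundary arcs between them. Let $\varphi\in\operatorname{span}(h_i,h_{i+1})$. By symmetry, $|\varphi|$ attains $\|\varphi\|_*$ on each arc, and $\varphi$ takes opposite values at the ends. Its variation along the portion is consequently at least $2\|\varphi\|_*$. The map
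$$
\Psi\varphi=\frac1{2J}\big(\varphi(P_s-P_{s-1})\big)_{s=1}^D
$$
has both required properties. ∎

### A.3 Counting sign changes

We use [9, Theorem 1]. Suppose that every nonzero solution of a linear homogeneous differential equation of order $n\ge3$, monic with continuous coefficients, has at most $n-1$ zeros on an interval, counted with multiplicity. Then the Wronskian of any two independent solutions has at most $2(n-2)$ zeros there.

**Lemma 3.** Let $f,g\in V$ and $w_i=f(i)g(i+1)-f(i+1)g(i)$. Then $f(1),\dots,f(N)$ has at most $n-1$ sign changes, and $w_1,\dots,w_{N-1}$ has at most $2n-4$. Zero terms are ignored.

*Proof.* The first assertion follows from (2). For $n=2$, the second follows directly from positivity of the minors. Let $n\ge3$, with $f,g$ independent.

For $0<q<1$, associate with $f$ the polynomial $F(s)=\sum_{j=1}^Nf(j)q^{j^2}s^j$, and likewise $G$ with $g$. The image of $V$ is $n$-dimensional. By Descartes' rule, its nonzero members have at most $n-1$ positive zeros, counted with multiplicity. Its full Wronskian therefore never vanishes on $(0,\infty)$, so it is the solution space of an equation as above. Hence
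$$
FG'-F'G=\sum_{j<k}(k-j)\big(f(j)g(k)-f(k)g(j)\big)q^{j^2+k^2}s^{j+k-1}
$$
has at most $2n-4$ positive zeros.

At $s=q^{-(2i+1)}$, the exponent of $q$ equals $(j-i-\frac12)^2+(k-i-\frac12)^2$ plus a constant. Its unique minimum is at $(j,k)=(i,i+1)$. For small $q$, the Wronskian at this point has the sign of $w_i$ whenever $w_i\ne0$. ∎

The next lemma is a Crofton-type estimate based on the standard 1-stability of the Cauchy law. Adding zero coordinates, assume $D\ge3$. Let $\xi,\eta$ be independent random functionals on $\ell_1^D$ with independent standard Cauchy coefficients. For a unit vector $p$, write $|d|_p=\min_\lambda\|d-\lambda p\|_1$.

**Lemma 4.** There is an absolute $\kappa>0$ such that, for unit vectors $p,p'$,
$$\Pr\{\xi(p)\xi(p')<0\}\ge\kappa\|p-p'\|_1 .$$
Moreover, if $\zeta=\xi(p)\eta-\eta(p)\xi$ and $|d|_p=|d'|_p=1$, then
$$\Pr\{\zeta(d)\zeta(d')<0\}\ge\kappa|d-d'|_p .$$

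*Proof.* Take a three-dimensional subspace $X$ containing the vectors in the relevant assertion. By John's theorem, it has a Euclidean norm with $|e|\le\|e\|_1\le\sqrt3|e|$. The restriction of $\xi$ to $X$ has characteristic function $\exp(-\|e\|_1)$, and hence density
$$
z\mapsto(2\pi)^{-3}\int_X\exp(-\|e\|_1)\cos\langle z,e\rangle\,de .
$$
Its value at zero is bounded below, and its gradient is bounded above, by positive absolute constants. The law of $(\xi,\eta)$ on $X$ therefore dominates an absolute multiple of the law of two independent uniform points in a fixed ball centred at zero.

Under the latter law, $\xi$ is rotation invariant, and $\zeta$ is almost surely a nonzero vector of $p^\perp$ with rotation-invariant law in that plane. The two probabilities then equal $\theta/\pi$. Here $\theta$ is the angle between $p$ and $p'$, or between the projections of $d$ and $d'$ onto $p^\perp$, respectively.

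Finally, for a norm lying between $|\cdot|$ and $\sqrt3|\cdot|$, two unit vectors at angle $\theta$ are at distance at most $2\sqrt3\,\theta$. Apply this to $\|\cdot\|_1$ on $X$ and to $|\cdot|_p$ on $p^\perp$. ∎

### A.4 Length and turning

Keep the hypotheses of Lemma 2. Put $p_i=\Psi h_i$ and $\ell_i=\|p_{i+1}-p_i\|_1$. Consecutive $p_i$ are independent unit vectors. The random sequences $f(i)=\xi(p_i)$ and $g(i)=\eta(p_i)$ belong to $V$. Lemmas 3 and 4 give
$$
\sum_{i=1}^{N-1}\ell_i\le n/\kappa.\tag{3}
$$

For $\ell_i\le1/4$, define
$$
\rho_i=|p_{i+1}-p_i|_{p_i},\qquad d_i=(p_{i+1}-p_i)/\rho_i .
$$
We have $\ell_i/2\le\rho_i\le\ell_i$, and hence $\|d_i\|_1\le2$. To see the lower bound, use $\|p_{i+1}-\lambda p_i\|_1\ge|1-|\lambda||$. This gives $\|p_{i+1}\mp p_i\|_1\le2\|p_{i+1}-\lambda p_i\|_1$ when $\pm\lambda\ge0$, and both left-hand sides are at least $\ell_i$.

Call $i\in\{2,\dots,N-1\}$ *regular* if $\ell_{i-1},\ell_i\le1/4$.

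**Lemma 5.** There is an absolute $K_0\ge1$ such that at most $K_0n$ indices in $\{1,\dots,N\}$ are not regular, and
$$
\sum_{i\ \rm regular}\big(\ell_i+\|d_{i-1}-d_i\|_1\big)\le K_0n .
$$

*Proof.* By (3), at most $2+8n/\kappa$ indices are not regular.

Let $i$ be regular. The minima defining $|d_{i-1}|_{p_{i-1}}=1$ and $|d_{i-1}|_{p_i}$ are attained at $|\lambda|\le4$, so they differ by at most $4\ell_{i-1}$. For $\zeta=f(i)\eta-g(i)\xi$,
$$\zeta(p_i-p_{i-1})=w_{i-1},\qquad\zeta(p_{i+1}-p_i)=w_i .$$
Apply Lemma 4 to $d_i$ and $d_{i-1}/|d_{i-1}|_{p_i}$. We obtain a decomposition
$$
d_{i-1}-d_i=\beta_ip_i+e_i,\qquad
\|e_i\|_1\le\kappa^{-1}\Pr\{w_{i-1}w_i<0\}+4\ell_{i-1}.
$$
Lemma 3 and (3) imply $\sum_i\|e_i\|_1\le6n/\kappa$.

It remains to bound the radial terms $\beta_i$. If $F$ has norm one and $F(p_i)=1$, then
$$
F(d_{i-1})\ge0\ge F(d_i),\tag{4}
$$
because $p_{i-1}$ and $p_{i+1}$ are unit vectors. Hence $\beta_i\ge-\|e_i\|_1$.

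Divide the regular indices greedily into blocks $\{a,\dots,b\}$ of consecutive integers with $\ell_a+\dots+\ell_{b-1}\le1/2$. Either $b+1$ is not regular, or $\ell_a+\dots+\ell_b>1/2$. By (3), there are $O(n)$ blocks.

On one block, choose $F_0$ of norm one with $F_0(p_a)=1$. Then $1/2\le F_0(p_i)\le1$ throughout the block. Together with $\beta_i\ge-\|e_i\|_1$, this gives
$$|\beta_i|\le2\beta_iF_0(p_i)+3\|e_i\|_1 .$$
Telescoping yields
$$
\sum_{i=a}^b\beta_iF_0(p_i)=F_0(d_{a-1}-d_b)-\sum_{i=a}^bF_0(e_i)\le4+\sum_{i=a}^b\|e_i\|_1 .
$$
Therefore
$$\sum_{i=a}^b\|d_{i-1}-d_i\|_1\le8+6\sum_{i=a}^b\|e_i\|_1 .$$
Sum over the blocks and add (3). ∎

### A.5 Deleting rows

Suppose that $H$ has no redundant row and $N\ge4K_0n$. By Lemma 5, at least $N/2$ indices are regular and satisfy
$$\ell_i+\|d_{i-1}-d_i\|_1\le4K_0n/N .$$
At least $N/4$ of them have the same parity. Delete those rows, and let $S$ be the remaining indices. Then $n\le|S|\le3N/4$, so $H_S$ is a Haar matrix.

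Let $\|f\|=1$, and suppose that the norm is attained at a deleted index $i$, say $f(i)=1$. By Lemma 2, the functional $\Psi\varphi\mapsto\varphi(f)$ is well defined on $\operatorname{span}(p_i,p_{i+1})$ and has norm one. Extend it by the Hahn–Banach theorem to a norm-one functional $F$. By (4),
$$
1-f(i+1)=-\rho_iF(d_i)\le\rho_iF(d_{i-1}-d_i)\le\ell_i\|d_{i-1}-d_i\|_1\le(2K_0n/N)^2 .
$$
Since $i+1\in S$, it follows that
$$
\|f\|_S\ge\big(1-(2K_0n/N)^2\big)\|f\|\qquad(f\in V).\tag{5}
$$

Set $K=5K_0$ and $m=Kn/\sqrt\varepsilon$. Remove redundant rows one at a time. If more than $m$ rows remain, apply (5), and repeat. Read backwards, the row counts at the applications of (5) exceed $m,\frac43m,(\frac43)^2m,\dots$. The sum of the relative losses is therefore at most
$$
(2K_0n/m)^2\sum_{j\ge0}(9/16)^j=\tfrac{64}{175}\,\varepsilon\le\varepsilon/2 .
$$
As $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, Proposition 2 follows. ∎

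## Appendix B. Proofs of the lower bounds

### B.1 The chain of integrators

Rescale to $T=1$. Let $d$ be the largest odd integer with $2d\le n-1$, so that $d\ge n/6$. Let $Q$ be the Chebyshev polynomial of degree $d$. It has the zeros
$$u_a=\sin(a\pi/d),\qquad 0\le a<k:=\lfloor d/6\rfloor+1 .$$
They lie in $[0,1/2]$, are at least $2/d$ apart, and satisfy $|Q'(u_a)|\ge d$. Also $k\ge n/36$.

For an integer $M\ge1$ and $0\le j<M$, define
$$
\sigma_j=\frac j{2Md},\qquad t_{ja}=u_a+\sigma_j,\qquad
\varphi_j(f)=\frac1k\sum_af(t_{ja}).
$$
The $kM$ nodes lie in $[0,1]$ and are at least $1/(2Md)$ apart. Each $\varphi_j$ has norm one on $V$.

Let $|S|\le kM/2$. Call a node *missed* if its distance from $S$ is at least $1/(4Md)$. Each sample is closer than this to at most one node. For some $j$, the set $\mathcal A$ of indices $a$ with $t_{ja}$ missed therefore has at least $k/2$ elements. Put
$$
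f(\tau)=1-Q(\tau-\sigma_j)^2\left(1-\frac1{33M^2}\sum_{a\in\mathcal A}\frac1{d^2(\tau-t_{ja})^2}\right).
$$
This is a polynomial of degree at most $2d$, so $f\in V$. For $\tau\in S$, the sum is at most
$$2\Big(16M^2+\sum_{l\ge1}(2l)^{-2}\Big)\le33M^2 .$$
Since $|Q(\tau-\sigma_j)|\le1$ on $[0,1]$, we have $0\le f\le1$ on $S$. Moreover, $f(t_{ja})\ge1+1/(33M^2)$ for $a\in\mathcal A$, and $f(t_{ja})=1$ for the other $a$. Thus
$$
\|f\|_S\le1,\qquad\varphi_j(f)\ge1+\frac1{66M^2}.\tag{6}
$$

Take $M_0=\lfloor(100\varepsilon)^{-1/2}\rfloor\ge1/(20\sqrt\varepsilon)$. For every $M\le M_0$, the last bound in (6) exceeds $1+\varepsilon$. Choosing $M=M_0$ gives
$$m_\varepsilon^{\rm all}>kM_0/2\ge n/(1440\sqrt\varepsilon).$$

For prescribed coordinates, take $M=\min\{n,M_0\}$. Extend the list $\varphi_0,\dots,\varphi_{M-1}$ to $n$ functionals by repeating $\varphi_0$. Perturb it to a basis of $V^*$, and use this basis as the state coordinates.

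Only finitely many polynomials occur in (6), one for each pair $(j,\mathcal A)$. For a sufficiently small perturbation, $\gamma_I^{\rm cont}$ is close to one, and (6) gives $\gamma_I(S)>(1+\varepsilon)\gamma_I^{\rm cont}$ for all $|S|\le kM/2$ simultaneously. Hence
$$m_\varepsilon>kM/2\ge\tfrac1{1440}\min\{n^2,n/\sqrt\varepsilon\}.$$
This completes the proof of Theorem 1. ∎

### B.2 Undamped oscillators

The chain of integrators supplies the term $n/\sqrt\varepsilon$. When $n$ is bounded by an absolute constant, so is $\omega T$, and Theorem 3 follows after decreasing $c$. We may thus assume that $n$ is large and $\omega>0$. It suffices to find a system with $m^{\rm all}_\varepsilon\ge\omega T/(2\pi\sqrt\varepsilon)$.

Put $k=\lfloor n/2\rfloor-1$. Choose $\omega_1,\dots,\omega_k$ independently and uniformly in $(0,\omega)$, and let
$$R(\tau)=\frac1k\sum_j\cos\omega_j\tau .$$
Its mean is $\sin(\omega\tau)/(\omega\tau)$. By Hoeffding's inequality, the deviation at a fixed point exceeds $1/8$ with probability at most $2e^{-k/128}$.

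Both $R$ and its mean are $\omega$-Lipschitz, and $[0,T]$ has a $1/(16\omega)$-net with at most $8\omega T+1$ points. Since $\omega T\le e^{n/300}$ and $n$ is large, a union bound gives distinct frequencies for which the deviation is at most $1/4$ throughout $[-T,T]$.

Take an observable system with eigenvalues $\pm i\omega,\pm i\omega_1,\dots,\pm i\omega_k$, together with $0$ if $n$ is odd. Its output space contains every translate of
$$g(\tau)=\tfrac12\big(\cos\omega\tau+R(\tau)\big).$$
We have $g(0)=1$ and, for $|\tau|\le T$,
$$
|g(\tau)|\le
\begin{cases}
1-\sin^2(\omega\tau/2)\le1-(\omega\tau/\pi)^2,&\omega|\tau|\le\pi/2,\\[1mm]
\frac12\big(1+\frac2\pi+\frac14\big)<0.95,&\omega|\tau|\ge\pi/2 .
\end{cases}
$$

If $\Lambda(S)\le1+\varepsilon$, every $\tau_0\in[0,T]$ has a sample $s$ with $|g(s-\tau_0)|\ge1-\varepsilon$. This forces $|s-\tau_0|\le\pi\sqrt\varepsilon/\omega$. The intervals of this radius about the samples cover $[0,T]$, so $|S|\ge\omega T/(2\pi\sqrt\varepsilon)$. Taking whichever of the two systems has the larger count proves Theorem 3. ∎
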